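# Maximum bias of the repeated median in multiple regression

Claude

*Autonomous unpublished manuscript*

The order of the maximum bias is determined for Siegel's repeated median with $p$ Gaussian carriers, with or without an intercept. When a fraction $\varepsilon<1/2$ of the data is contaminated, this order is $p^{\kappa}$ for each slope and $p^{\kappa+1/2}$ for the slope vector. Here $\kappa$ is the $1/(2-2\varepsilon)$-quantile of the product of two independent standard Gaussian variables. The exponent does not depend on the error distribution, and one point mass of vertical outliers attains it in all slopes at once. For Gaussian regression through the origin, the maximum bias of a slope is given by an exact recursion. As $\varepsilon\to0$, it agrees to first order with that of a single median if and only if $\log p=o(\log(1/\varepsilon))$.

## 1. Introduction

Let the observations $z=(x,y)$ follow the linear model

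$$y=\alpha+\beta'x+e,\tag{1.1}$$

where $x\in\mathbb R^p$ is independent of $e\sim F$. There are $r=p+1$ parameters, or $r=p$ if the intercept $\alpha$ is left out. We call a sequence $s=(z_1,\dots,z_j)$ a *chain* if its design vectors, $(1,x_l)$ or $x_l$ respectively, are linearly independent. A chain is *complete* if $j=r$. It then has an exact fit, whose $i$th slope we denote by $h_i(s)$.

The repeated median of Siegel (1982) applies $r$ nested medians to $h_i$. For a distribution $P$, put $H_i(s;P)=h_i(s)$ when $s$ is complete, and otherwise

$$H_i(s;P)=\operatorname*{med}_{Z\sim P}\big\{H_i(s,Z;P)\ \big|\ (s,Z)\text{ is a chain}\big\}.\tag{1.2}$$

We use the upper median. The repeated median functional is $T_i(P)=H_i(\emptyset;P)$, and the estimator is $T=(T_1,\dots,T_p)$ evaluated at the empirical distribution. Its asymptotic breakdown point is 50% for every $p$.

For simple regression, Hössjer, Rousseeuw and Croux (1994) found that the inner median falls within $\delta$ of the true slope with probability of order $\delta\log(1/\delta)$. Owing to this infinite density, the outer median adds no term to the influence function. The estimator has the same influence function as the single median $\operatorname{med}(y/x)$, with gross-error sensitivity $\pi/2$ at the standard Gaussian model.

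This suggests that additional medians cost nothing in robustness. We ask whether that remains true when there are many of them. By regression equivariance we may take $\alpha=0$ and $\beta=0$. Let $K$ be the resulting distribution of $z$, and define the maximum biases

$$b_p(\varepsilon)=\sup_Q\big|T_1\big((1-\varepsilon)K+\varepsilon Q\big)\big|,\qquad B_p(\varepsilon)=\sup_Q\big|T\big((1-\varepsilon)K+\varepsilon Q\big)\big|,\tag{1.3}$$

where $|\cdot|$ is the Euclidean norm.

The maximum bias criterion goes back to Huber (1964). Martin, Yohai and Zamar (1989) developed it for regression. For Gaussian carriers, their $S$-estimators have a maximum bias that does not grow with $p$. See also Maronna and Yohai (1993) for projection estimators, He and Simpson (1993) for lower bounds, and Berrendero and Zamar (2001) for models with an intercept. The closest work to ours is Adrover and Zamar (2004), who studied the maximum bias of the repeated median in simple regression. We know of no earlier result on its dependence on $p$.

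Throughout, $G_1,G_2,\dots$ are independent standard Gaussian variables, $0<\varepsilon<1/2$, and $q$ and $\kappa=\kappa(\varepsilon)>0$ are defined by

$$q=\frac1{2(1-\varepsilon)},\qquad P(G_1G_2\le\kappa)=q.\tag{1.4}$$

Our main result (Theorem 3.1) states that, for standard Gaussian carriers and a wide class of error distributions,

$$b_p(\varepsilon)\asymp p^{\kappa},\qquad B_p(\varepsilon)\asymp p^{\kappa+1/2}\qquad\text{as }p\to\infty.\tag{1.5}$$

The factor $p^{1/2}$ is familiar from the coordinatewise median. The factor $p^\kappa$ is the price of nesting, and $\kappa\to\infty$ as $\varepsilon\to1/2$.

For standard Gaussian errors and no intercept we also show (Theorem 2.1) that

$$\operatorname{arsinh}b_p(\varepsilon)=\frac{\pi\varepsilon}2\left(1+\frac{\log p}{\log(1/\varepsilon)}\right)\big(1+o(1)\big)\qquad\text{as }\varepsilon\to0,\tag{1.6}$$

uniformly in $p$. For large $k$, the $k$th median from the inside contributes about $\kappa/k$. Since $\kappa\sim\pi\varepsilon/(2\log(1/\varepsilon))$, no such contribution is visible to first order in $\varepsilon$. Their sum nevertheless diverges.

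Section 2 treats this exactly solvable case and Section 3 proves (1.5). Section 4 gives numerical values, and Section 5 discusses the scope of the results.

## 2. An exact recursion

We first express bounds on nested medians in terms of majorities. A *$\rho$-strategy* is a measurable rule that assigns to each incomplete chain $s$ a set $A(s)$ of points extending it to a chain, with $K(A(s))>\rho$. A chain is *allowed* if each of its points lies in the set assigned to its predecessors. Null sets on which a construction degenerates are tacitly removed from $A(s)$.

**LEMMA 2.1.** (i) *If a $q$-strategy has $h_i<b$ on all complete allowed chains, then $T_i((1-\varepsilon)K+\varepsilon Q)\le b$ for every $Q$. The same holds with both inequalities reversed.*

(ii) *Suppose that a $(1-q)$-strategy has $h_i>b$ on all complete allowed chains. Let $z_n^*$ be points such that, for each incomplete allowed $s$ and all large $n$, $(s,z_n^*)$ is a chain with $H_i(s,z_n^*;K)\ge b$. Put $P_n=(1-\varepsilon)K+\varepsilon\delta_{z_n^*}$. Then $T_i(P_n)\ge b$ for all large $n$.*

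**PROOF.** Both parts follow by backward induction over allowed chains. In (i), the conditional distribution in (1.2) gives $A(s)$ mass greater than $(1-\varepsilon)q=1/2$.

In (ii), the induction hypothesis shows that $\{z\in A(s):H_i(s,z;P_n)\ge b\}$ has $K$-measure greater than $1-q$ for large $n$. The atom can occur only once in a chain, so $H_i(s,z_n^*;P_n)=H_i(s,z_n^*;K)\ge b$. Together these points have mass greater than $(1-\varepsilon)(1-q)+\varepsilon=1/2$. □

Next we describe a chain geometrically. Let $u_1,\dots,u_p,u_y$ be the coordinate vectors of $\mathbb R^{p+1}$. Put $z_0=0$ if there is no intercept. If there is one, take $s$ nonempty and put $z_0=z_1$. Let $V$ be the orthogonal complement of the vectors $z_l-z_0$, and let $\widetilde V=V\cap u_y^\perp$. Write $\Pi$ and $\widetilde\Pi$ for the orthogonal projections on these spaces, and set

$$m=\dim V,\qquad g=\Pi u_y,\qquad\mu=-\Pi z_0.$$

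Then $\dim\widetilde V=m-1$, and $g$ spans the complement of $\widetilde V$ in $V$. Appending a point $z$ replaces $V$ by $V\cap X^\perp$, where

$$X=\Pi(z-z_0),$$

and replaces $\widetilde V$ by $\widetilde V\cap(\widetilde\Pi X)^\perp$. Thus $m$ decreases in unit steps from $p+1$ to $1$. We write $\Delta$ for the change of a quantity in one step.

For linearly independent vectors let $d(u,\bar u)=\operatorname{arsinh}\cot\angle(u,\bar u)$. Given $i$ and $b$, put

$$d_1=d\big(g,-\Pi(u_i+bu_y)\big).\tag{2.1}$$

Initially $\sinh d_1=-b$. For a complete chain $V$ is spanned by $(-h_1,\dots,-h_p,1)$, so the inner product of the two vectors in (2.1) has the sign of $h_i-b$.

**LEMMA 2.2.** *Let $d=d(u,\bar u)$ and $t=\sinh d$. Let $\xi,\zeta$ be the coordinates of $X\ne0$ in the Gram–Schmidt basis obtained from $(u,\bar u)$, and let $R$ be the distance from $X$ to their plane. Define $Y$ and $\cos\omega$ by*

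$$Y=\tfrac12(\zeta^2-\xi^2)\tanh d-\frac{\xi\zeta}{\cosh d}=\tfrac12(\xi^2+\zeta^2)\cos\omega.\tag{2.2}$$

*Project $u$ and $\bar u$ on $X^\perp$.*

(i) *The inner product of the projections has the sign of $t(R^2+\zeta^2)-\xi\zeta$.*

(ii) *If $R>0$ and $\ell=\log(|X|/R)$, then the area spanned by the two vectors is multiplied by $e^{-\ell}$, and*

$$\sinh(d+\Delta d)=\frac{t(R^2+\zeta^2)-\xi\zeta}{R|X|}=\sinh d\cosh\ell+\cosh d\sinh\ell\cos\omega,\tag{2.3}$$

$$|\Delta d|\le\ell,\qquad|\Delta d-\ell\cos\omega|\le\ell^2/2.\tag{2.4}$$

(iii) *If $X$ is standard Gaussian in dimension $k+2\ge3$, then $k\ell$ is standard exponential, and $\cos\omega$ is the cosine of an independent uniform angle. Both $Y$ and $k\ell\cos\omega$ are distributed as $G_1G_2$.*

**PROOF.** Rescale so that $u=(1,0)$ and $\bar u=(t,1)$. The projections have inner product $t-\xi(t\xi+\zeta)/|X|^2$ and Gram determinant $R^2/|X|^2$. This gives (i), the area and the first equality in (2.3). The second follows from $\cosh\ell=(|X|^2+R^2)/(2R|X|)$ and $\sinh\ell=(\xi^2+\zeta^2)/(2R|X|)$.

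For fixed $\omega$, write the right side of (2.3) as $S(\ell)=\sinh D(\ell)$. Then $S''=S$ and $S'^2-S^2\le1$. Hence $|D'|\le1$ and $D''=(1-D'^2)\tanh D$, which proves (2.4).

For (iii), note that $R^2/|X|^2\sim\operatorname{Beta}(k/2,1)$, that the quadratic form $Y$ has eigenvalues $\pm1/2$, and that $(\xi^2+\zeta^2)/2$ is standard exponential. □

**THEOREM 2.1.** *Suppose that there is no intercept and that $K$ is standard Gaussian. Put $\eta=q-1/2$.*

(i) *We have $b_1(\varepsilon)=\tan\pi\eta$, and $b_{k+1}(\varepsilon)$ is the $q$-quantile of*

$$U_k=\frac{b_k(\varepsilon)\,R\,(R^2+G_1^2+G_2^2)^{1/2}-G_1G_2}{R^2+G_2^2},\tag{2.5}$$

*where $R^2\sim\chi^2_k$ is independent of $(G_1,G_2)$.*

(ii) *For fixed $\varepsilon$, $p^{-\kappa}b_p(\varepsilon)$ has a finite positive limit as $p\to\infty$.*

(iii) *Relation (1.6) holds uniformly in $p\ge1$.*

**PROOF.** (i) Let $b_k$ denote the numbers defined by the recursion. They are positive, and each $U_k$ has a continuous, strictly increasing distribution function. Consider a chain with $m=k+1$ and $t=\sinh d_1$. We claim that if $t>-b_k$, a $(1-q)$-strategy from this chain forces $h_1>b$, and that if $t<-b_k$, a $q$-strategy forces $h_1<b$.

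Here $X$ is standard Gaussian on $V$. For $k=1$, Lemma 2.2(i) shows that $h_1>b$ exactly when the Cauchy variable $\xi/\zeta$ is below $t$, which gives the claim. At $m=k+2$, (2.3) shows that the new value of $t$ exceeds $-b_k$ exactly when $U_k>-t$, with $(G_1,G_2)=(\xi,\zeta)$. The claim follows by induction.

At the start $t=-b$ and $m=p+1$. Lemma 2.1(i) and symmetry give $b_p(\varepsilon)\le b_p$. Every exact fit through $z_n^*=u_1+nu_y$ has $h_1=n$, so Lemma 2.1(ii) gives the reverse inequality.

(ii) Put $D_k=\operatorname{arsinh}b_k$ and $\delta_k=D_{k+1}-D_k$. The recursion says that $P(\Delta d<\delta_k)=q$ for a step from $d=-D_{k+1}$ in dimension $k+2$. With $W=k\ell$, (2.4) gives $|k\Delta d-W\cos\omega|\le W^2/(2k)$. Now $P(W>\log k)=1/k$, and $G_1G_2$ has a positive continuous density at $\kappa$. Therefore

$$k\delta_k=\kappa+O(k^{-1}\log^2k),$$

and $D_p-\kappa\log p$ converges.

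(iii) Let $\Lambda$ be the arcsine function, extended by $\pm\pi/2$ outside $[-1,1]$. The density of $G_1G_2$ is $\mathcal K_0(|x|)/\pi$, where $\mathcal K_0$ is the modified Bessel function [Craig (1936)]. Hence

$$\Psi(y):=E\Lambda(y/W)=\int_0^y\mathcal K_0(x)\,dx\sim y\log(1/y)\quad(y\downarrow0),\qquad\Psi(\kappa)=\pi\eta.\tag{2.6}$$

In particular $\kappa\sim\pi\eta/\log(1/\eta)=o(\eta)$. Put $y_k=k(b_{k+1}-b_k)/\cosh D_{k+1}$ and $a_k=\tanh D_{k+1}$. Solving (2.3) for $\cos\omega$ turns the recursion into $\Psi_k(y_k)=\pi\eta$, where

$$\Psi_k(y)=E\Lambda\left(\frac y{k\sinh(W/k)}+a_k\tanh\frac W{2k}\right)$$

is nondecreasing. Also $1-e^{-\delta_k}\le y_k/k\le\delta_k$ whenever $\delta_k\ge0$. All remainders below are uniform in $k$ as $\varepsilon\to0$.

Fix $c>1$ and choose $t_0>0$ with $\sinh t_0\le ct_0$. On $\{W\le t_0\}$ we have $k\sinh(W/k)\le cW$. Thus

$$\Psi_k(c^2\kappa)\ge\Psi(c\kappa)-\frac{\pi c\kappa}{2t_0}=(c+o(1))\pi\eta,$$

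and $y_k\le c^2\kappa$ for small $\varepsilon$. As $c$ is arbitrary, $\delta_k\le(1+o(1))\kappa/k$. Since $D_1\sim\pi\eta$, it also follows that $a_k/k\le D_{k+1}/k\le\pi\eta/k+o(\eta)$.

In the other direction, $\Psi_k(0)\le\pi a_k/(4k)<\pi\eta$ for small $\varepsilon$, so every $\delta_k$ is positive. For $x,x'\ge0$ we have $\Lambda(x+x')\le\Lambda(x)+3x'+(\pi/2)I(x>1/2)$. Consequently, for fixed $0<c<1$,

$$\Psi_k(c\kappa)\le\Psi(c\kappa)+\frac{3a_k}{2k}+\pi c\kappa\le\Big(c+\frac3{2k}+o(1)\Big)\pi\eta.$$

So $\delta_k\ge c\kappa/k$ for all $k\ge3/(1-c)$, once $\varepsilon$ is small. Summing over $k$ gives $D_p=(1+o(1))(\pi\eta+\kappa\log p)$ uniformly in $p$, which is (1.6). □

## 3. The order of the maximum bias

We now allow an intercept and non-Gaussian errors, under the following conditions.

(F) The error distribution has a bounded, strictly positive density, and $E|e|^\tau<\infty$ for some $0<\tau\le1$.

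(G) The carrier $x$ is standard Gaussian in $\mathbb R^p$.

Skewed errors and Cauchy errors are both permitted. All constants in this section depend only on $\varepsilon$ and $F$.

**THEOREM 3.1.** *Assume (F) and (G), with or without an intercept. There are constants $0<c<C<\infty$ such that the following hold for all sufficiently large $p$.*

(i) *For every $Q$ and every $i$, $|T_i((1-\varepsilon)K+\varepsilon Q)|\le Cp^\kappa$.*

(ii) *There is a point $z^*=(x^*,y^*)$ with $x^*\in[0,1]^p$ such that*

$$T_i\big((1-\varepsilon)K+\varepsilon\delta_{z^*}\big)\ge cp^\kappa\qquad\text{for all }i=1,\dots,p.$$

*In particular, (1.5) holds.*

The proof takes six lemmas. Fix $i$, and let $\mathbf 1$ denote a vector of ones. Put $v=(\mathbf 1,0)$ if there is no intercept, and $v=-z_1$ if there is one. Define

$$d_2=d(\widetilde\Pi u_i,\widetilde\Pi v),\qquad w=\big(|\mu|^2+|g|^2\big)^{\tau/2}.$$

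Note that $w$ never increases along a chain. An incomplete chain is called *acute* if $\langle\widetilde\Pi u_i,\widetilde\Pi v\rangle>0$. The empty chain counts as acute in both models.

The roles of these quantities are as follows. The distance from the Gaussian situation of Section 2 is measured by $w$ (Lemma 3.1), which can be made small at a bounded cost in $d_1$ (Lemma 3.3). One outlier serves all slopes, but we can guarantee its support for slope $i$ only along acute chains (Lemma 3.2). For the lower bound we must therefore raise $d_1$ at the full rate $\kappa/m$ while keeping $d_2$ positive. Lemma 3.5 shows that these two aims are compatible.

**LEMMA 3.1.** *There is a constant $C_0$ with the following properties, for any incomplete chain and $z\sim K$.*

(i) *The vector $\widetilde\Pi X$ is Gaussian on $\widetilde V$, with mean $\widetilde\Pi\mu$ and identity covariance. For each unit vector $\nu\in V$, the density and the $\tau$th absolute moment of $\nu'(X-\mu)$ are at most $C_0$.*

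(ii) *The distribution of $X$ is within $C_0w$, in total variation, of the standard Gaussian distribution on $V$.*

**PROOF.** The first assertion holds because $\widetilde V\perp u_y$. The variable $\nu'(X-\mu)=\nu'z$ is distributed as $(1-\nu_y^2)^{1/2}G_1+\nu_ye$, and one of the two coefficients has modulus at least $2^{-1/2}$. This proves (i).

Given $e$, the vector $X$ is Gaussian on $V$ with mean $\mu+eg$ and covariance $I-gg'$. Its distance from the standard Gaussian is at most $\min\{1,C(|\mu|+|e||g|+|g|^2)\}$ for an absolute constant $C$. Now use $\min(1,x)\le x^\tau$ and $|g|\le1$, and integrate over $e$. □

**LEMMA 3.2.** *Let $p\ge2$. There are points $z_n^*$, not depending on $i$ and with carriers in $[0,1]^p$, such that for every acute chain $s$, $(s,z_n^*)$ is eventually a chain and $H_i(s,z_n^*;K)\to\infty$.*

**PROOF.** Let $s^\sigma$ and $K^\sigma$ be obtained by multiplying all responses by $\sigma$. For $L>0$, scale equivariance gives

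$$H_i\big(s,(x^*,L);K\big)=L\,H_i\big(s^{1/L},(x^*,1);K^{1/L}\big).\tag{3.1}$$

By Theorem A.1, the last factor is jointly continuous in $(x^*,1/L)$, including at $1/L=0$. We show that it is positive there.

Take $x^*=\mathbf 1$ if there is no intercept. If there is one, take $x^*=0$ and $s$ nonempty. Since $\widetilde\Pi v\ne0$, the point $(x^*,1)$ extends $s^0$ to a chain. Write $\widetilde\Pi u_i=c\,\widetilde\Pi v+u_\perp$ with $u_\perp\perp\widetilde\Pi v$. Acuteness means that $c>0$.

In a completed chain, the carriers with response zero span a hyperplane with normal $\nu\in\widetilde V$, and

$$h_i=\frac{\nu'u_i}{\nu'v}=c+\frac{\nu'u_\perp}{\nu'v}.$$

If $u_\perp\ne0$, the reflection along $u_\perp$ fixes $x^*$ and the carriers of $s$, preserves $K^0$, and reverses the sign of the last term. All medians are unique by Theorem A.1, so $H_i(s^0,(x^*,1);K^0)=c>0$. Without an intercept we may therefore take $z_n^*=(\mathbf 1,n)$.

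It remains to treat the empty chain in the model with an intercept. Take $x^*=\delta\mathbf 1$ with $\delta>0$. The $p$ carriers with response zero determine an exact affine fit of the $i$th coordinate on the others. If $\phi$ is the value of this fit at $\delta\mathbf 1$, then $h_i=1/(\delta-\phi)$.

By Theorem A.1, the repeated $\rho$-quantile $\phi_\rho$ of $\phi$ is finite and continuous in $\rho$, and $\phi_{1/2}=0$ by symmetry. Choose $\rho\in(0,1/4)$ with $\phi_{1/2+2\rho}<\delta$. Sets of probability at least $1/2+2\rho$ at each step force $\phi\le\phi_{1/2+2\rho}$, and sets of probability at least $1-\rho$ force $\phi\ge\phi_\rho$. Their intersections have probability greater than $1/2$. Hence

$$H_i\big((\delta\mathbf 1,1);K^0\big)\ge\frac1{\delta-\phi_\rho}>0.$$

By (3.1) we can choose $L_n\ge n$ such that $z_n^*=(\mathbf 1/n,L_n)$ satisfies $H_i(z_n^*;K)\ge n$ for all $i$. Since $\mathbf 1/n\to0$, this sequence also serves every nonempty acute chain. □

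With $c_0$ from Theorem B.1, we now fix

$$\gamma=\tfrac13\min\big\{1-q,\ P(\kappa/2\le G_1G_2\le\kappa)\big\},\qquad M=\frac{8C_0}{\tau c_0},\qquad w_0=\min\Big\{\frac1M,\frac\gamma{C_0}\Big\}.$$

Then $1-2\gamma>q$ and $1/2-2\gamma>1-q$.

**LEMMA 3.3.** *There are constants $\theta\in(0,1)$ and $C_1$ such that, for large $p$, both a $q$-strategy and a $(1-q)$-strategy can ensure*

$$w\le w_0,\qquad|d_1+\operatorname{arsinh}b|\le C_1\qquad\text{at }m=\lceil\theta p\rceil.$$

*Under the second strategy, all allowed chains up to that stage are acute.*

**PROOF.** We impose conditions whose joint probability at each step is at least $1-\gamma$. With an intercept, require $|z_1|^2\le2p$. At the other steps require

$$|X-\mu|^2\le2m,\qquad\frac{(\mu'X)^2}{|\mu|^2}\ge c(1+|\mu|^2),\qquad\frac{(g'X)^2}{|g|^2}\ge c,$$

omitting the middle condition if $\mu=0$. By Lemma 3.1(i), these conditions have probability at least $1-\gamma/2$ when $c$ is small and $m$ is large. For the middle condition, use the density bound when $|\mu|$ is bounded and the moment bound otherwise. The constant $c$ does not depend on $\theta$.

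A step multiplies $|\mu|^2$ by $1-(\mu'X)^2/(|\mu|^2|X|^2)$, and acts on $|g|^2$ in the same way. Since $|X|^2\le2|\mu|^2+4m\le9p$, each step adds at least $c/(9p)$ to $|\mu|^{-2}$. So $|\mu|^2\le18/c$ once $m\le p/2$. For $\theta p\le m\le p/2$ and large $p$ we then have $|X|^2\le5m$, and both $|\mu|^2$ and $|g|^2$ are multiplied by at most $1-c/(5m)$. At $m=\lceil\theta p\rceil$ their sum is at most $(1+18/c)(3\theta)^{c/5}$. A small $\theta$ therefore gives $w\le w_0$.

Let $J$ be the area spanned by $\Pi u_i$ and $\Pi u_y$. Lemma 2.2(ii) gives $|d_1+\operatorname{arsinh}b|\le-\log J$. Let $V^\circ$ and $J^\circ$ be the space and the area attached to the same points in the model without intercept. Since $V^\circ\subseteq V$, we have $J\ge J^\circ$.

A step adds at most $(\xi^2+\zeta^2)/(2R^2)$ to $-\log J^\circ$, in the notation of Lemma 2.2 for $V^\circ$. By Lemma 3.1(i) with $\mu=0$, the variables $\xi$ and $\zeta$ are uniformly tight, and $R^2$ is chi-squared with at least $\theta p-3$ degrees of freedom. We may thus require each increment to be at most $C/(\theta p)$, at a further cost of $\gamma/2$ in probability. There are at most $p$ steps, so $C_1=C/\theta$ will do. This defines the $q$-strategy.

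For the second strategy we add one condition of probability $1/2$ per step. With an intercept, the $i$th coordinate of $z_1$ must be negative. At the other steps, apply Lemma 2.2 in $\widetilde V$ to the ordered pair $(\widetilde\Pi v,\widetilde\Pi u_i)$ and require $\xi\zeta<0$. This preserves acuteness. The mean of $\widetilde\Pi X$ is $0$ or $\widetilde\Pi v$, so $\zeta$ is centered and independent of $\xi$, and the condition has probability $1/2$. □

Let $\xi_0,\xi_1,\xi_2$ be the coordinates of $X$ in the Gram–Schmidt basis obtained from $(g,\widetilde\Pi u_i,\widetilde\Pi v)$. The forms (2.2) belonging to $d_1$ and $d_2$ are

$$Y_1=\tfrac12(\xi_1^2-\xi_0^2)\tanh d_1+\frac{\xi_0\xi_1}{\cosh d_1},\qquad Y_2=\tfrac12(\xi_2^2-\xi_1^2)\tanh d_2-\frac{\xi_1\xi_2}{\cosh d_2}.\tag{3.2}$$

Let $N$ be the coordinate of $X$ in the direction of the longer of $\mu$ and $g$, and put

$$S=\frac{\tau Mw}8\,I(|N|\ge1),\qquad\mathcal E_m=\Big\{\big||X|^2-m\big|\le m^{3/5},\ \max_l|\xi_l|\le\log m\Big\}.$$

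The standard Gaussian probability of $\mathcal E_m^c$ is $O(1/m)$. On $\mathcal E_m$, for large $m$,

$$|m\Delta d_l-Y_l|\le m^{-1/3}\quad(l=1,2),\qquad mM\Delta w\le-S.\tag{3.3}$$

The first bound follows from (2.4), because $\ell=(\xi^2+\zeta^2)/(2m)+O(m^{-7/5}\log^2m)$ for both angles. The second holds because $|\mu|^2+|g|^2$ is multiplied by at most $1-N^2/(4m)$.

From now on $m_0$ is a constant so large that (3.3), and the estimates for large $m$ in the next two proofs, hold for $m\ge m_0$.

**LEMMA 3.4.** *Let $m\ge m_0$ and $w\le w_0$.*

(i) *The event $\mathcal E_m\cap\{Y_1-S\le\kappa+m^{-1/3}\}$ has probability greater than $q$.*

(ii) *Let $2Y$ be a quadratic form in $(\xi_0,\xi_1,\xi_2)$ with eigenvalues $a,a',-a-a'$, where $0\le a'\le a$ and $1/4\le a\le1$. Then $\mathcal E_m\cap\{Y+S\ge a\kappa-m^{-1/3}\}$ has probability greater than $1-q$.*

(iii) *There is a constant $C_2$ such that, for $l=1,2$, the event $\{m\Delta d_l\ge\kappa/3,\ m|\Delta d_{3-l}|\le C_2\}$ has probability greater than $1-q$.*

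**PROOF.** Put $\vartheta=\tau Mw/8+m^{-1/3}\le1/2$. The inequality in (ii) holds on the disjoint events

$$\{Y\ge a\kappa\}\qquad\text{and}\qquad\{a\kappa-\vartheta\le Y<a\kappa,\ |N|\ge1\}.$$

By Theorem B.1, their total standard Gaussian probability is at least

$$1-q+c_0\vartheta=1-q+C_0w+c_0m^{-1/3}.$$

Intersecting with $\mathcal E_m$ costs $O(1/m)$, and passing to the true distribution costs at most $C_0w$. This proves (ii). Part (i) follows in the same way from the events $\{Y_1\le\kappa\}$ and $\{\kappa<Y_1\le\kappa+\vartheta,\ |N|\ge1\}$.

For (iii), the event $\mathcal E_m\cap\{Y_l\ge\kappa/2,\ |Y_{3-l}|\le C_2-1\}$ has standard Gaussian probability at least $1-q+2\gamma$ when $C_2$ and $m$ are large. Now use $C_0w\le\gamma$ and (3.3). □

The next lemma controls both angles at once. Its proof adapts the approachability argument of Blackwell (1956).

**LEMMA 3.5.** *Let $m_2\ge m_1\ge m_0$ and $D\ge3$, and put $\psi_m=\operatorname{arsinh}\{(m/m_1)^\kappa\}$. Start from a chain with $m=m_2$, $w\le w_0$, $d_1\ge-\psi_{m_2}$ and $d_2\ge D$. Then a $(1-q)$-strategy can ensure*

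$$d_1\ge-\psi_m-2,\qquad d_2\ge D-2\qquad\text{for }m_1\le m\le m_2.$$

**PROOF.** Define

$$f_1=d_1+\psi_m+1-Mw,\qquad f_2=d_2-D+1-Mw,$$

and let $f^-=(f_1^-,f_2^-)$ be the vector of negative parts. Initially $f^-=0$, and it suffices to maintain $|f^-|\le1$.

Suppose this bound holds at a stage $m>m_1$. Choose weights $\lambda_1,\lambda_2\ge0$ with sum 1, proportional to $f^-$. If $f^-=0$, take $\lambda=(0,1)$. We have $d_2\ge1$, so $\tanh d_2\ge1/2$. If $\lambda_1>0$, then $d_1<-\psi_m$, so $-\tanh d_1\ge\tanh\psi_m\ge1/2$.

Put $Y=\lambda_1Y_1+\lambda_2Y_2$. The form $2Y$ has trace zero and norm at most 1. By (3.2), its restriction to the plane $\xi_1=0$ is

$$\lambda_1|\tanh d_1|\,\xi_0^2+\lambda_2(\tanh d_2)\,\xi_2^2\ge0.$$

It therefore has two nonnegative eigenvalues, and the larger one satisfies $a\ge\max(1/4,\lambda_1\tanh\psi_m)$. We take the event of Lemma 3.4(ii) as the allowed set.

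The derivative of $\psi_m$ with respect to $\log m$ is $\kappa\tanh\psi_m$. Hence $m(\psi_m-\psi_{m-1})\le\kappa\tanh\psi_m+m^{-1/3}$ for large $m$, whatever the value of $m_1$. By (3.3), $\Delta f_l\ge\varphi_l$ on the allowed set, where

$$m\varphi_1=Y_1+S-\kappa\tanh\psi_m-2m^{-1/3},\qquad m\varphi_2=Y_2+S-2m^{-1/3}.$$

On this set $\lambda_1\varphi_1+\lambda_2\varphi_2\ge-3m^{-4/3}$. Also $|\varphi|^2\le m^{-4/3}$ for large $m$, since $|Y_l|\le\log^2m$. The new value of $|f^-|^2$ is thus at most

$$|f^--\varphi|^2\le|f^-|^2+6\sqrt2\,m^{-4/3}+m^{-4/3}\le|f^-|^2+10m^{-4/3}.$$

As $\sum_{m>m_0}10m^{-4/3}\le1$ for large $m_0$, the bound $|f^-|\le1$ persists. □

**LEMMA 3.6.** *There is a constant $D_0$ such that the following hold from any chain with $m=m_0$ and $w\le w_0$.*

(i) *If $d_1\le-D_0$, a $q$-strategy forces $h_i<b$.*

(ii) *If $d_1>0$ and $d_2\ge D_0$, a $(1-q)$-strategy forces $h_i>b$ and keeps all incomplete chains acute.*

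**PROOF.** Consider Lemma 2.2 with standard Gaussian $X$. In dimension at least 3, $|\Delta d|\le\log(1/\gamma)$ with probability at least $1-\gamma$. In dimension 2, the sign of the inner product is preserved with probability at least $1-\gamma$, provided that $|t|\ge\cot\pi\gamma$. Take $D_0=m_0\log(1/\gamma)+\operatorname{arsinh}\cot\pi\gamma$.

For (i), impose these events on $d_1$. By Lemma 3.1(ii), each has true probability at least $1-2\gamma>q$. For (ii), impose them on $d_2$ as long as $m\ge3$. At every step require also $\xi_0\xi_1>0$, which keeps the inner product in (2.1) positive. The true probability is at least $1/2-2\gamma>1-q$. □

**PROOF OF THEOREM 3.1.** (i) Follow the $q$-strategy of Lemma 3.3, and then use the events of Lemma 3.4(i) down to $m=m_0$. By (3.3), each of the latter steps satisfies

$$\Delta(d_1+Mw)\le\frac\kappa m+2m^{-4/3}.$$

Hence $d_1\le-\operatorname{arsinh}b+\kappa\log p+O(1)$ at $m=m_0$. For $b=Cp^\kappa$ with $C$ large, this is at most $-D_0$. Lemmas 3.6(i) and 2.1(i) give $T_i\le b$. Reflecting the strategy in the $i$th coordinate gives $T_i\ge-b$.

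(ii) Choose $m_1$ so large that $\Sigma=\sum_{m_0<m\le m_1}1/m$ exceeds $9/\kappa$. Put $D=D_0+3+C_2\Sigma$, define $\theta'$ by $(\kappa/3)\log(\theta/\theta')=D+1$, and let $m_2=\lceil\theta'p\rceil$. For large $p$ we build a $(1-q)$-strategy in five stages.

1. Use Lemma 3.3 down to $m=\lceil\theta p\rceil$. Then $w\le w_0$ and $d_2>0$.
2. Use Lemma 3.4(iii) with $l=2$ down to $m_2$. Then $d_2\ge D$ and $d_1\ge-\operatorname{arsinh}b-O(1)$. Since $\psi_{m_2}=\kappa\log p+O(1)$, we have $d_1\ge-\psi_{m_2}$ if $b=cp^\kappa$ with $c$ small.
3. Use Lemma 3.5 down to $m_1$. Then $d_1>-3$ and $d_2\ge D-2$.
4. Use Lemma 3.4(iii) with $l=1$ down to $m_0$. Then $d_1>0$, and $d_2\ge D_0$ throughout this stage.
5. Finish with Lemma 3.6(ii).

All incomplete allowed chains are acute, and all complete ones have $h_i>b$. By Lemmas 3.2 and 2.1(ii), contamination at $z_n^*$ gives $T_i\ge cp^\kappa$ for all large $n$. The strategy depends on $i$, but the points $z_n^*$ do not. A single large $n$ therefore serves all $p$ slopes. □

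## 4. Numerical values

By (2.6), $\kappa$ solves $\int_0^\kappa\mathcal K_0(x)\,dx=\pi\varepsilon/(2-2\varepsilon)$. Table 1 lists some values, along with the maximum bias of $\operatorname{med}(y/x)$ at the Gaussian model.

TABLE 1. *The exponent $\kappa$ and the starting value of the recursion (2.5)*

| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 | 0.45 |
|---|---|---|---|---|---|---|
| $\kappa(\varepsilon)$ | 0.02 | 0.04 | 0.12 | 0.28 | 0.65 | 1.11 |
| $b_1(\varepsilon)$ | 0.08 | 0.18 | 0.41 | 0.80 | 1.73 | 3.41 |

Under light contamination the logarithmic singularity of $\mathcal K_0$ keeps the exponent small, and the bias of one slope grows very slowly with $p$. Beyond $\varepsilon\approx0.37$ we have $\kappa>1/2$, and the bias of the slope vector grows faster than $p$.

## 5. Scope of the results

*Correlated carriers.* The kernel $h_i$ is unchanged when the other carriers are transformed by a nonsingular linear map, or when a linear combination of them is subtracted from the $i$th. For carriers distributed as $N(0,\Gamma)$, the results on a single slope therefore hold after multiplication by $\{(\Gamma^{-1})_{ii}\}^{1/2}$.

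*Ties.* Definition (1.2) omits subsets that have no unique fit, as in Section 5 of Hössjer, Rousseeuw and Croux (1994). The upper bounds use only clean chains, so they also hold if such subsets are given arbitrary values.

The lower bounds for one slope can be obtained without ties. Let the outliers have Gaussian carriers whose $i$th coordinate is multiplied by $n$, and let them lie on the plane $y=Lx_i$ with $L>b$. Dividing $x_i$ and $y$ by $n$ shows that $h_i\to L$ for almost every complete chain containing an outlier. The proof of Lemma 2.1(ii) then applies as before.

The simultaneous bound in Theorem 3.1(ii) does use the convention, since its contamination is a point mass. We have not proved it for contaminations in general position.

## APPENDIX A

This appendix supplies the continuity used in Lemma 3.2. Let $\phi$ be a linear function of the coefficients of the exact fit. Let $H^\rho(s;K^\sigma)$ be defined as in (1.2), with $\phi$ in place of $h_i$ and $\rho$-quantiles in place of medians. As before, $K^\sigma$ is the distribution of $(x,\sigma e)$.

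**THEOREM A.1.** *Suppose that $(x,e)$ has an everywhere positive density. Then all quantiles in this definition are unique, and $H^\rho(s;K^\sigma)$ is jointly continuous in $\rho\in(0,1)$, $\sigma\ge0$ and the chain $s$.*

**PROOF.** We use backward induction on the length of $s$. Continuity is clear for complete chains. If it holds for chains one point longer than $s$, then the distribution of $H^\rho(s,(x,\sigma e);K^\sigma)$ is weakly continuous in $(\rho,\sigma,s)$. It suffices to show that its support is an interval, since its quantiles are then unique and hence continuous.

If $s$ has length $r-1$, the variable is a ratio of two affine functions of $(x,e)$. Such a ratio is either constant or has support $\mathbb R$. If $s$ is shorter, the carriers that fail to extend it form the empty set or an affine subspace of codimension at least 2. The variable is then a continuous function on a connected open set of full measure, so its support is again an interval. □

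## APPENDIX B

This appendix contains the two facts on quadratic forms used in Lemma 3.4. The convexity step in part (i) is that of Marshall and Proschan (1965). Related tail comparisons for positive forms are given by Székely and Bakirov (2003).

**THEOREM B.1.** *Let $2Y=aG_1^2+a'G_2^2-(a+a')G_3^2$, where $0\le a'\le a$ and $1/4\le a\le1$. Let $N=\sum_{l=1}^4\nu_lG_l$ with $\sum\nu_l^2=1$.*

(i) *We have $P(Y\ge a\kappa)\ge1-q$, with equality if $a'=0$.*

(ii) *There is $c_0>0$, depending only on $\kappa$, such that $P(Y\in J,\ |N|\ge1)\ge c_0|J|$ for every interval $J\subseteq[a\kappa-1/2,a\kappa+1/2]$.*

**PROOF.** (i) Put $Q_c=G_1^2+cG_2^2-(1+c)G_3^2$ for $c\ge0$. Then $2Y=aQ_{a'/a}$, and $Q_0/2$ is distributed as $G_1G_2$. The length and the direction of $G=(G_1,G_2,G_3)$ are independent, and $Q_0\le|G|^2$. It is therefore enough to prove $\varpi(c)\ge\varpi(0)$ for each $0\le y<1$, where

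$$\varpi(c)=P(Q_c>y|G|^2)=P\big((1-y)G_1^2>(y-c)G_2^2+(1+y+c)G_3^2\big).$$

Let $c\le y$. The survival function of $G_1^2$ is convex on $[0,\infty)$. The pair $(y,1+y)$ is a convex combination of $(y-c,1+y+c)$ and its transposition. Conditioning on $(G_2,G_3)$ and using their exchangeability gives $\varpi(c)\ge\varpi(0)$.

Let $c>y$. The event is now $(1+y+c)G_3^2<(1-y)G_1^2+(c-y)G_2^2$. The distribution function of $G_3^2$ is concave on $[0,\infty)$, so

$$\varpi(c)\ge P\Big(G_3^2<\frac{1+c-2y}{1+c+y}\,G_1^2\Big)\ge P\Big(G_3^2<\frac{1-y}{1+2y}\,G_1^2\Big)=\varpi(y)\ge\varpi(0).$$

(ii) Restrict attention to $|G_2|\in[2,3]$, $|G_3|\in[3,4]$ and $|G_4|\ge2$. Since

$$G_1^2=\frac{2Y}a+G_3^2+\frac{a'}a(G_3^2-G_2^2),$$

the condition $Y\in J$ says that $G_1^2$ lies in a subinterval of $[5,2\kappa+32]$ of length at least $2|J|$. Hence the event $\{Y\in J,\ \min_l|G_l|\ge2\}$ has probability at least $2c_0|J|$, for some $c_0>0$ depending only on $\kappa$.

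This event is invariant under sign changes of the $G_l$. Choose $l$ with $|\nu_l|\ge1/2$. On the event, reversing the sign of $G_l$ changes $N$ by at least 2, so at least one of the two signs gives $|N|\ge1$. □
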